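# A duality theorem based on simplices separating any number of convex sets in a Hadamard space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki proved that the length of a non-degenerate shortest tripod joining three convex sets in the plane is the maximum of the smallest height of a triangle separating them. We extend this theorem to weighted networks with a prescribed connected graph, joining finitely many closed convex sets in an arbitrary Hadamard space. Each junction receives a generalized simplex, whose barycentric coordinates are Lipschitz functions. The infimum of the length must be positive, but it need not be attained. If one of the sets is bounded, nearly optimal simplices are given by an explicit formula in terms of closed polygons. Conversely, a complete simply connected Riemannian manifold satisfies the duality theorem only if its sectional curvature is nonpositive.

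## 1. Introduction

In the three-phase partition problem, a plane domain is cut into three parts by three curves issuing from one junction, and the total length of the curves is minimized. Local minimizers were obtained by Sternberg and Ziemer [17], and stability was analyzed by Ikota and Yanagida [8]. When the domain is surrounded by closed convex sets $C_1,C_2,C_3$, Kawasaki [9][10] related the two problems

$$(P_3)\qquad \text{Minimize}\ \ \sum_{i=1}^3\|x_i-x\|\qquad\text{subject to}\ \ x\in\mathbb R^2,\ x_i\in C_i,$$

$$(D_3)\qquad \text{Maximize the smallest height of a triangle separating } C_1,C_2,C_3 .$$

His main theorem [10, Theorem 4.1] gives $\min(P_3)=\max(D_3)$, provided that $(P_3)$ has a minimum solution which is *non-degenerate*, that is, $x\ne x_i$ for all $i$. For three points, this is the classical duality of Vecten and Fasbender.

Our purpose is to prove such a theorem for any number of sets and junctions, without non-degeneracy and without linear structure. Let $X$ be a Hadamard space, for instance a Hilbert space, a hyperbolic space, a Euclidean building or a space of phylogenetic trees. A *network* has junctions $a=1,\dots,n$ and finitely many edges $e$ with weights $w_e>0$. An *inner edge* $e=ab$ joins two distinct junctions. An *outer edge* $e=(a,C_e)$ joins a junction to a non-empty closed convex set $C_e\subset X$. We always assume that the junctions and the inner edges form a connected graph. The primal problem is

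$$(P)\qquad \text{Minimize}\ \ F(x)=\sum_{e=ab}w_e\,d(x_a,x_b)+\sum_{e=(a,C_e)}w_e\,d(x_a,C_e)\qquad\text{subject to}\ \ x\in X^n .$$

The dual problem $(D)$ is to maximize $n$ times the smallest weighted height in a separating system of $n$ generalized simplices (Definitions 2.1 and 2.2). Our main result, Theorem 4.1, is that

$$\inf(P)=\max(D)\qquad\text{whenever }\inf(P)>0 .$$

When there is one junction and one of the $k$ sets is bounded, the dual problem reduces to a supremum over $k$ points and one number (Theorem 4.2).

We also examine the limits of the theorem. It fails on every complete Riemannian manifold that has a positive sectional curvature, and it fails in some Busemann convex spaces. Moreover, if one uses only Euclidean simplices, after mapping $X$ nonexpansively into a Hilbert space, then the loss can be an arbitrarily large factor.

In a Hilbert space, Theorem 4.1 can be derived from Fenchel's duality [16, Section 31]. That argument needs affine functions, and already the hyperbolic plane has no non-constant ones. Several substitutes have been studied. Ahmadi Kakavandi and Amini [1] built a dual space from the quasilinearization of Berg and Nikolaev [4], and the functions (1.2) below come from these works. Lewis, López-Acedo and Nicolae [14] proved a necessary optimality condition for a sum of two convex functions, assuming local compactness and extendability of geodesics. The paper [18] characterizes the absence of a duality gap for two functions by a sandwich condition on metric functionals. Goodwin et al. [7] used duality with respect to the weights to recognize weighted means.

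Our main tool is the cyclic proximal point method, which Bačák [3] used to compute medians in Hadamard spaces. We show that a periodic orbit of this method yields a dual solution. For periodic orbits of projections in Hilbert spaces, see [2]. The use of non-affine dual variables is in the spirit of paired calibrations [13] and of the Lipschitz dual of Wasserstein medians [6].

Section 2 defines separation by simplices and proves weak duality. Section 3 constructs the closed polygons which take the place of Young's law. The duality theorems are proved in Section 4, and their limits are the subject of Section 5.

We use the following notation and standard facts [3][5]. A *Hadamard space* is a complete geodesic metric space in which

$$d(z,\gamma_s)^2\le(1-s)\,d(z,\gamma_0)^2+s\,d(z,\gamma_1)^2-s(1-s)\,d(\gamma_0,\gamma_1)^2 \tag{1.1}$$

for every point $z$ and every geodesic $(\gamma_s)_{0\le s\le1}$. Convexity always refers to shortest geodesics. The product $X^n$, with $d(x,y)^2=\sum_a d(x_a,y_a)^2$, is again a Hadamard space, and each term of $F$ is convex on it. We write $\operatorname{Lip}f$ for the least Lipschitz constant of $f$. For $p,q\in X$ we put

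$$\varphi_{pq}(z)=\tfrac12\big(d(q,z)^2-d(p,z)^2\big). \tag{1.2}$$

In a Hilbert space, $\varphi_{pq}$ is affine. In any Hadamard space, Reshetnyak's inequality [3, Lemma 2.1] states that

$$\varphi_{pq}(z)-\varphi_{pq}(z')\le d(p,q)\,d(z,z'). \tag{1.3}$$

## 2. Separation by a simplex

We begin by restating the classical dual problems in a form that uses only the metric.

A strip separating two convex sets is described by two affine functions with $\lambda_1+\lambda_2=1$ and $\lambda_i\le0$ on $C_i$. Its width is $1/\operatorname{Lip}\lambda_1$. Likewise, a triangle is described by its barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$, whose sum is $1$. Its heights are the numbers $1/\operatorname{Lip}\lambda_i$, and it separates $C_1,C_2,C_3$ in the sense of [9][10] when $\lambda_i\le 0$ on $C_i$ for each $i$. We keep these properties and drop affinity.

**Definition 2.1.** A *(generalized) simplex* in a metric space $X$ is a family $\Delta=(\lambda_1,\dots,\lambda_k)$ of real Lipschitz functions with $\sum_i\lambda_i\equiv1$. Its $i$-th *height* is $1/\operatorname{Lip}\lambda_i\in(0,\infty]$.

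We call $\Delta$ *flat* if $X$ is a Hilbert space and all $\lambda_i$ are affine. We call it *quadratic* if there are a closed polygon $p_0,p_1,\dots,p_k=p_0$ and constants $\alpha_i,\beta$ such that $\lambda_i=\alpha_i+\beta\varphi_{p_{i-1}p_i}$.

**Definition 2.2.** A *separating system* $S$ for a network assigns to each junction $a$ a simplex $\Delta_a=(\lambda_{ea})_e$, indexed by the edges at $a$, such that

$$\lambda_{ea}\le0\ \text{ on }C_e\quad\text{for each outer edge }e=(a,C_e), \tag{2.1}$$

$$\lambda_{ea}+\lambda_{eb}\le0\ \text{ on }X\quad\text{for each inner edge }e=ab. \tag{2.2}$$

Its *smallest weighted height* is $h(S)=\min_{e,a}\,w_e/\operatorname{Lip}\lambda_{ea}$. When $n=1$, we simply say that the simplex *separates* the sets $C_e$.

Condition (2.2) places adjacent simplices on opposite sides of the facets belonging to their common edge. For example, the shortest network joining the vertices of a unit square has two junctions and length $1+\sqrt3$. A corresponding separating system consists of two regular triangles of height $(1+\sqrt3)/2$. They share a side on the perpendicular bisector of the inner edge, and each of the other four sides passes through a vertex of the square.

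Weak duality holds in every metric space.

**Lemma 2.1.** *If $S$ is a separating system and $x\in X^n$, then $0<n\,h(S)\le F(x)$.*

*Proof.* Put $\sigma=\max_{e,a}\operatorname{Lip}\lambda_{ea}/w_e$. For an outer edge, (2.1) gives $\lambda_{ea}(x_a)\le\sigma w_e\,d(x_a,C_e)$. For an inner edge, (2.2) gives

$$\lambda_{ea}(x_a)+\lambda_{eb}(x_b)\le\lambda_{ea}(x_a)-\lambda_{ea}(x_b)\le\sigma w_e\,d(x_a,x_b).$$

Summing over all edges, we get $n\le\sigma F(x)$. Hence $\sigma>0$, and $h(S)=1/\sigma$ satisfies the assertion. ∎

The identity $\sum_i\lambda_i\equiv1$ is what makes strong duality a real question. If only $\sum_i\lambda_i\ge1$ were required, then for $n=1$ the functions $w_i\,d(\cdot,C_i)/\inf(P)$ would be optimal in any metric space, and the dual problem would merely restate $(P)$.

## 3. Young's law and closed polygons

At a non-degenerate minimum of $(P_3)$, the three edges meet at angles of $120^\circ$. This is Young's law. Equivalently, three successive steps of equal length in the directions of the edges return to the starting point. In this section we find such closed polygons in a Hadamard space.

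It is convenient to treat general convex functions. Let $Y$ be a Hadamard space, let $g:Y\to\mathbb R$ be convex and continuous, and let $t>0$. The function $g+d(x,\cdot)^2/2t$ has a unique minimizer $Jx$, and the *resolvent* $J:Y\to Y$ is nonexpansive [3, Section 2]. The next inequality appears in the proof of [3, Lemma 3.2].

**Lemma 3.1.** *If $y=Jx$, then for every $z\in Y$,*

$$g(y)+\frac{d(x,y)^2+d(y,z)^2-d(x,z)^2}{2t}\le g(z). \tag{3.1}$$

*Proof.* Put $H=g+d(x,\cdot)^2/2t$, and let $\gamma$ be the geodesic from $y$ to $z$. By convexity and (1.1),

$$H(y)\le H(\gamma_s)\le(1-s)H(y)+sH(z)-s(1-s)\,d(y,z)^2/2t .$$

Subtract $H(y)$, divide by $s$, and let $s\to0$. ∎

Now let $g_1,\dots,g_k:X^n\to\mathbb R$ be convex, and let $g_j$ be $L_{ja}$-Lipschitz in its $a$-th variable, where $L_{ja}\ge0$. Put

$$G=\sum_jg_j,\qquad L_a=\sum_jL_{ja},\qquad \Lambda=\sum_aL_a^2 .$$

We look for numbers $c_j$ and functions $u_{ja}:X\to\mathbb R$ such that, for all $j$, $a$ and $z\in X^n$,

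$$\operatorname{Lip}u_{ja}\le L_{ja},\qquad \sum_ju_{ja}\equiv0,\qquad c_j+\sum_au_{ja}(z_a)\le g_j(z). \tag{3.2}$$

These conditions imply $\sum_jc_j\le\inf G$. Fix a point $o\in X$. By moving constants from $u_{ja}$ to $c_j$, we may always arrange that $u_{ja}(o)=0$. This preserves (3.2) and the sum $\sum_jc_j$, and we call the result *normalized*.

**Theorem 3.1.** *Assume that $G$ is coercive, that is, its sublevel sets are bounded. Then for every $t>0$ there are points $p^0,p^1,\dots,p^k=p^0$ in $X^n$ and numbers $c_j$ such that*

$$d(p_a^{j-1},p_a^j)\le tL_{ja},\qquad \sum_jc_j\ge\inf G-\frac{t\Lambda}2,$$

*and (3.2) holds with $u_{ja}=t^{-1}\varphi_{p_a^{j-1}p_a^j}$.*

*Proof.* Let $J_j$ be the resolvent of $g_j$, and put $T=J_k\circ\dots\circ J_1$. For $x\in X^n$, write $x^0=x$ and $x^j=J_jx^{j-1}$.

We first estimate the steps. Put $\delta=d(x_a^{j-1},x_a^j)$, and let $z$ be the point $x^j$ with its $a$-th coordinate replaced by $x_a^{j-1}$. Then (3.1) gives $\delta^2/t\le g_j(z)-g_j(x^j)\le L_{ja}\delta$. Hence

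$$d(x_a^{j-1},x_a^j)\le tL_{ja}. \tag{3.3}$$

It follows that $d(x_a,x_a^j)\le tL_a$ for all $j$, and so

$$d(x,Tx)\le t\sqrt\Lambda,\qquad \sum_jg_j(x^j)\ge G(x)-t\Lambda .$$

Next we show that $T$ has a fixed point. Put $\bar o=(o,\dots,o)$. Adding the inequalities (3.1) for the $k$ steps with $z=\bar o$, we obtain

$$d(Tx,\bar o)^2\le d(x,\bar o)^2-2t\big(G(x)-G(\bar o)-t\Lambda\big).$$

By coercivity, there is $\rho$ such that $d(Tx,\bar o)\le d(x,\bar o)$ whenever $d(x,\bar o)\ge\rho$. Therefore $T$ maps the closed ball with center $\bar o$ and radius $\rho+t\sqrt\Lambda$ into itself. By Kirk's theorem [11], a nonexpansive self-map of a non-empty bounded closed convex subset of a Hadamard space has a fixed point. Let $p^0$ be a fixed point of $T$, and put

$$p^j=J_jp^{j-1},\qquad c_j=g_j(p^j)+\frac{d(p^{j-1},p^j)^2}{2t}.$$

The first condition in (3.2) follows from (1.3) and (3.3). The second holds because the sum telescopes:

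$$\sum_ju_{ja}=\frac{d(p_a^k,\cdot)^2-d(p_a^0,\cdot)^2}{2t}=0 .$$

The third is exactly (3.1).

Finally, the closed polygon $(p_a^j)_j$ has perimeter at most $tL_a$, so that $d(p_a^0,p_a^j)\le tL_a/2$. Hence

$$\sum_jc_j\ge\sum_jg_j(p^j)\ge G(p^0)-\sum_{j,a}L_{ja}\frac{tL_a}2\ge\inf G-\frac{t\Lambda}2 . \qquad ∎$$

Letting the polygons shrink removes both the error term and the coercivity assumption. This gives our substitute for Fenchel's theorem.

**Proposition 3.1.** *If $m=\inf G>-\infty$, then (3.2) has a solution with $\sum_jc_j=m$. If $X$ is a Hilbert space, the functions $u_{ja}$ can be chosen affine.*

*Proof.* For $0<t\le1$, add the function $g_{k+1}(z)=t\sum_ad(z_a,o)$. The enlarged sum is coercive and is at least $m$. Apply Theorem 3.1 with the same $t$, and normalize. We get a solution $(c_j^t,u_{ja}^t)_{j\le k+1}$ of (3.2) with

$$\sum_{j\le k+1}c_j^t\ge m-\frac t2\sum_a(L_a+1)^2 .$$

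Taking $z=\bar o$ in (3.2) gives $c_j^t\le g_j(\bar o)$, and in particular $c_{k+1}^t\le0$. So $\sum_{j\le k}c_j^t\ge m-O(t)$, and $c_1^t,\dots,c_k^t$ are bounded. Moreover, $|u_{ja}^t|\le L_{ja}\,d(\cdot,o)$ for $j\le k$, and $|u_{k+1,a}^t|\le t\,d(\cdot,o)$.

By Tychonoff's theorem, $(c_j^t,u_{ja}^t)_{j\le k}$ converges pointwise along a subnet as $t\to0$. Since $u^t_{k+1,a}\to0$, the limit satisfies (3.2) for $g_1,\dots,g_k$. It has $\sum_jc_j\ge m$, and the reverse inequality follows from (3.2). In a Hilbert space the functions $u_{ja}^t$ are affine, and so are their pointwise limits. ∎

## 4. Duality theorem

We can now state the dual of $(P)$.

$$(D)\qquad \text{Maximize}\ \ n\,h(S)\qquad\text{subject to}\ \ S\text{ is a separating system.}$$

For one junction and unit weights, this asks for a separating simplex whose smallest height is as large as possible.

**Theorem 4.1.** *Consider a network in a Hadamard space $X$. If $\inf(P)=0$, then there is no separating system. If $\inf(P)>0$, then*

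$$\inf(P)=\max(D), \tag{4.1}$$

*and the following also hold.*

*(a) If $X$ is a Hilbert space, the maximum is attained by flat simplices.*

*(b) If one of the sets $C_e$ is bounded, then $\inf(P)$ is the supremum of $n\,h(S)$ over separating systems of quadratic simplices.*

*Proof.* Lemma 2.1 gives the first assertion and $\sup(D)\le\inf(P)$.

Number the edges in any order, and let $g_e$ be the term of $F$ belonging to $e$. We take $L_{ea}=w_e$ if $a$ is an end of $e$, and $L_{ea}=0$ otherwise. Suppose that $(c_e,u_{ea})$ is a normalized solution of (3.2) with $c=\sum_ec_e>0$. Then $u_{ea}\equiv0$ unless $a$ is an end of $e$. We construct a separating system with $n\,h(S)\ge c$.

We first choose numbers $c_{ea}$, one for each edge $e$ and each junction $a$ on it, such that

$$\sum_{a\in e}c_{ea}=c_e\quad\text{for every edge }e,\qquad \sum_{e\ni a}c_{ea}=\frac cn\quad\text{for every junction }a. \tag{4.2}$$

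Start from any solution of the first set of equations, and take a rooted spanning tree of the inner edges. Treat the junctions other than the root in order of decreasing distance from the root. If $e=ab$ joins $a$ to its parent $b$, change $c_{ea}$ and $c_{eb}$ by opposite amounts so that the equation at $a$ holds. At the end, the equation at the root also holds, because the total is $c$.

Now put

$$\lambda_{ea}=\frac nc\,(c_{ea}+u_{ea}).$$

By (3.2) and (4.2), we have $\sum_{e\ni a}\lambda_{ea}\equiv1$ and $\operatorname{Lip}\lambda_{ea}\le nw_e/c$. For an outer edge, $g_e(z)=0$ when $z_a\in C_e$, so (3.2) gives (2.1). For an inner edge, $g_e(z)=0$ when $z_a=z_b$, so (3.2) gives (2.2). Thus we have a separating system with $n\,h(S)\ge c$.

Proposition 3.1 supplies a solution with $c=\inf(P)$. This proves (4.1) and (a).

If some $C_e$ is bounded, then $F$ is coercive, because the graph is connected. Theorem 3.1 then supplies solutions with $c\ge\inf(P)-t\Lambda/2$ for every $t>0$. In the polygon $(p_a^e)_e$, the sides belonging to edges not incident with $a$ have length zero. After deleting them, we see that each $\Delta_a$ is quadratic. Letting $t\to0$ proves (b). ∎

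For one junction, part (b) leads to a dual problem with no unknown functions. Let $C_1,\dots,C_k$ be the sets and $w_1,\dots,w_k$ the weights.

$$(D^*)\qquad \begin{aligned}&\text{Maximize}&&\frac1{2t}\sum_{i=1}^k\ \inf_{z\in C_i}\big(d(p_{i-1},z)^2-d(p_i,z)^2\big)\\ &\text{subject to}&&t>0,\quad p_0,\dots,p_k\in X,\quad p_k=p_0,\quad d(p_{i-1},p_i)\le tw_i .\end{aligned}$$

**Theorem 4.2.** *Let $C_1,\dots,C_k$ be non-empty closed convex sets in a Hadamard space $X$, at least one of them bounded. Then*

$$\inf_{x\in X}\sum_iw_i\,d(x,C_i)=\sup(D^*). \tag{4.3}$$

*If $t$ is fixed in $(D^*)$, the supremum decreases by at most $\frac t2(\sum_iw_i)^2$. Conversely, a complete geodesic space in which (4.3) holds for all pairs of one-point sets with unit weights is a Hadamard space.*

*Proof.* For a feasible polygon, put $u_i=t^{-1}\varphi_{p_{i-1}p_i}$. The objective of $(D^*)$ is $\sum_i\inf_{C_i}(-u_i)$. Since $\sum_iu_i\equiv0$, inequality (1.3) gives, for all $x\in X$ and $z_i\in C_i$,

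$$-\sum_iu_i(z_i)=\sum_i\big(u_i(x)-u_i(z_i)\big)\le\sum_iw_i\,d(x,z_i).$$

Hence $\sup(D^*)\le\inf(P)$. The polygon of Theorem 3.1 is feasible and satisfies $-u_i\ge c_i$ on $C_i$. Its value is therefore at least $\inf(P)-\frac t2(\sum_iw_i)^2$.

For the converse, let $p\ne q$, and take $C_1=\{z\}$, $C_2=\{z'\}$, $p_0=p_2=q$, $p_1=p$ and $t=d(p,q)$. The left side of (4.3) is $d(z,z')$, so (4.3) implies (1.3). By the theorem of Berg and Nikolaev [4], a geodesic space satisfying (1.3) for all quadruples of points satisfies (1.1). ∎

In Euclidean space we can return to ordinary simplices. The last assertion below is Kawasaki's equality $\min(P_3)=\max(D_3)$.

**Corollary 4.1.** *Let $X=\mathbb R^N$, and consider one junction joined to $N+1$ sets with unit weights. If some ordinary $N$-simplex separates the sets, then $\inf(P)$ is the supremum of the smallest heights of such simplices. If $N=2$ and there is a non-degenerate minimum solution, then a regular triangle of height $\min(P)$ separates the sets.*

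*Proof.* In both cases $m=\inf(P)>0$. Let $(\lambda_i)$ be an optimal flat simplex. A flat simplex is the family of barycentric coordinates of an ordinary simplex if and only if $\det(\nabla\lambda_1,\dots,\nabla\lambda_N)\ne0$.

If $(\lambda_i')$ is an ordinary separating simplex, then $((1-s)\lambda_i+s\lambda_i')$ separates the sets for $0\le s\le1$. Its determinant is a polynomial in $s$ which does not vanish at $s=1$. So this simplex is ordinary for all small $s>0$, and its smallest height tends to $m$ as $s\to0$.

If $x$ is the junction of a non-degenerate minimum, then $d(x,C_i)>0$ for all $i$, and

$$1=\sum_i\lambda_i(x)\le\sum_i\|\nabla\lambda_i\|\,d(x,C_i)\le\frac1m\sum_id(x,C_i)=1 .$$

Thus all the gradients have norm $1/m$. Since their sum is zero, for $N=2$ they define a regular triangle of height $m$. ∎

## 5. The role of curvature

The converse in Theorem 4.2 concerns only the special functions (1.2). We now show that positive curvature creates a gap even when all Lipschitz functions are allowed. Throughout this section there is one junction, and all weights are $1$.

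**Lemma 5.1.** *Let $O,A_1,A_2,A_3$ be points of a metric space, and suppose that $A_i\in C_j$ whenever $i\ne j$. Then every simplex separating $C_1,C_2,C_3$ has smallest height $h\le\frac12\sum_id(O,A_i)$.*

*Proof.* Since $\lambda_j(A_i)\le0$ for $j\ne i$, we have $\lambda_i(A_i)\ge1$. Hence

$$2\le\sum_i\big(\lambda_i(A_i)-\lambda_i(O)\big)\le\frac1h\sum_id(O,A_i). \qquad ∎$$

**Theorem 5.1.** *Let $M$ be a complete connected Riemannian manifold with a tangent plane of positive sectional curvature. Then there are three arbitrarily short geodesic segments for which $\min(P)>0$ and $\sup(D)<\min(P)$. Consequently, a complete simply connected Riemannian manifold satisfies (4.1) for all networks with $\inf(P)>0$ if and only if its sectional curvature is nonpositive.*

*Proof.* Let $\Pi\subset T_OM$ be a plane of curvature $K>0$. Choose unit vectors $v_1,v_2,v_3\in\Pi$ with sum zero, and unit vectors $v_i^\perp\in\Pi$ orthogonal to $v_i$. Let $R$ be the curvature tensor at $O$, and put $Q(x,v)=\langle R(x,v)v,x\rangle$. Then $Q(x+sv,v)=Q(x,v)$, and

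$$Q(x,v)=K\big(|x|^2|v|^2-\langle x,v\rangle^2\big)\qquad(x,v\in\Pi).$$

For small $r>0$, use the chart $x\mapsto\exp_O(rx)$ on $|x|\le10$, and divide all distances by $r$. The standard expansions in normal coordinates give, for the metric and for geodesics of bounded speed,

$$\|v\|_x^2=|v|^2-\frac{r^2}3Q(x,v)+O(r^3)|v|^2,\qquad \ddot x=-\frac{2r^2}3R(x,\dot x)\dot x+O(r^3). \tag{5.1}$$

Let $C_i$ be the shortest geodesic joining the two points $v_j$ with $j\ne i$. It lies in $|x|\le2$, and it is convex when $r$ is small. Lemma 5.1 gives $\sup(D)\le3/2$. We show that $\min(P)>3/2$ for small $r$.

Define

$$\ell_i(x)=\tfrac12+\langle x,v_i\rangle,\qquad \psi_i(x)=\frac K6\Big(\frac34-\langle x,v_i^\perp\rangle^2\Big)-\frac16\,\ell_i(x)\,Q(x,v_i),$$

and put $\theta_i=\ell_i+r^2\psi_i$. Note that $\sum_i\ell_i\equiv3/2$. Since $\partial_{v_i}\psi_i=-Q(x,v_i)/6$, the first formula in (5.1) yields

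$$\|d\theta_i\|_x^2=1+2r^2\partial_{v_i}\psi_i+\frac{r^2}3Q(x,v_i)+O(r^3)=1+O(r^3). \tag{5.2}$$

Parametrize $C_i$ with constant speed on $|s|\le\sqrt3/2$. By the second formula in (5.1), we have $x(s)=-\frac12v_i+sv_i^\perp+O(r^2)$ in the $C^1$ norm. Substituting this back gives $(\ell_i\circ x)''=Kr^2/3+O(r^3)$. As $\ell_i$ vanishes at both ends of $C_i$,

$$\ell_i(x(s))=\frac{Kr^2}6\Big(s^2-\frac34\Big)+O(r^3).$$

Hence $\theta_i=O(r^3)$ on $C_i$.

Let $x_r$ be a minimum solution of $(P)$. Since $F(x_r)\le F(O)\le3$, the shortest geodesics from $x_r$ to the sets $C_i$ stay in $|x|\le5$. Integrating (5.2) along them, we get

$$\min(P)\ge\sum_i\theta_i(x_r)-O(r^3)=\frac32+r^2\sum_i\psi_i(x_r)-O(r^3). \tag{5.3}$$

Suppose that $\min(P)\le3/2$ along a sequence $r\to0$. We may assume that $x_r\to x$. Then the Euclidean distances from $x$ to the sides of the triangle $v_1v_2v_3$ have sum at most $3/2=\sum_i\ell_i(x)$. The $i$-th of these distances is at least $(\ell_i(x)^2+\operatorname{dist}(x,\Pi)^2)^{1/2}$. Hence $x\in\Pi$ and $\ell_i(x)\ge0$ for all $i$. So $x$ lies in the triangle, and $|x|\le1$.

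The numbers $y_i=\langle x,v_i\rangle$ satisfy

$$\sum_iy_i=0,\qquad \sum_iy_i^2=\tfrac32|x|^2,\qquad \sum_iy_i^3=3y_1y_2y_3 .$$

Therefore $\ell_1\ell_2\ell_3=\frac18-\frac38|x|^2+y_1y_2y_3$, and

$$\begin{aligned}\sum_i\psi_i(x)&=\frac K6\Big(\frac94-\sum_i\big(\tfrac32+y_i\big)\big(|x|^2-y_i^2\big)\Big)\\&=\frac K6\Big(\frac{15}8-\frac98|x|^2+3\ell_1\ell_2\ell_3\Big)\ \ge\ \frac K8 .\end{aligned}$$

By (5.3), this contradicts $\min(P)\le3/2$, and the first assertion follows. The second follows from the first and Theorem 4.1, since a complete simply connected manifold of nonpositive sectional curvature is a Hadamard space. ∎

Convexity of the primal problem is not sufficient either.

**Example 5.1.** Let $X$ be the convex hull of $0$ and the standard basis vectors $e_1,e_2,e_3$, with the norm of $\ell_{4/3}$. This norm is strictly convex, so $X$ is uniquely geodesic and its metric is convex. In other words, $X$ is Busemann convex.

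Let $C_i=[e_j,e_l]$, where $\{i,j,l\}=\{1,2,3\}$. Lemma 5.1 with $O=0$ gives $\sup(D)\le3/2$. For $x\in X$ and $z_i\in C_i$, we have $\|x-z_i\|_1\ge x_i+1-x_j-x_l$. The sum of these three bounds is $3-x_1-x_2-x_3\ge2$. By Hölder's inequality,

$$\min(P)\ge2\cdot3^{-1/4}>\tfrac32 .$$

Finally, one might hope to keep Euclidean simplices by first mapping $X$ into a Hilbert space. Cones over expanders, which were studied by Gromov and by Kondo [12], show that this cannot work for an arbitrary number of sets.

**Proposition 5.1.** *For every $\varepsilon>0$, there are a Hadamard space $X$ and one-point sets $C_1,\dots,C_k$ with $\inf(P)>0$ and with the following property. If $\Phi$ is a nonexpansive map from $X$ to a Hilbert space, then every flat simplex separating the sets $\Phi(C_i)$ has smallest height at most $\varepsilon\inf(P)$.*

*Proof.* By [15], there are finite connected $6$-regular graphs of arbitrarily large girth $\nu\ge5$ whose second adjacency eigenvalue is at most $2\sqrt5$. Take such a graph, with $k$ vertices, and give each edge the length $2\pi/\nu$. This metric graph is CAT(1), so its Euclidean cone $X$ is a Hadamard space by Berestovskii's theorem [5, Theorem II.3.14].

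Let $z_1,\dots,z_k$ be the vertices, placed at distance $1$ from the apex, and put $C_i=\{z_i\}$. Two of them at distance $\theta$ in the metric graph have distance $2\sin(\min(\theta,\pi)/2)$ in $X$.

Put $\rho=\lfloor\nu/4\rfloor$. Since $2(\rho+1)<\nu$, exactly $6\cdot5^\rho$ vertices lie $\rho+1$ edges away from a given vertex. This exceeds the number lying within $\rho$ edges. So for each $i$, at least half of the $z_j$ satisfy $d(z_i,z_j)\ge\sqrt2$. By the triangle inequality,

$$\inf(P)\ge\frac1{2k}\sum_{i,j}d(z_i,z_j)\ge\frac{\sqrt2}4\,k .$$

Put $y_i=\Phi(z_i)$, and let $\bar y$ be their mean. The graph has $3k$ edges, and its spectral gap is at least $6-2\sqrt5>3/2$. Hence

$$\sum_i\|y_i-\bar y\|^2\le\frac23\sum_{\text{edges }ij}\|y_i-y_j\|^2\le2k\Big(\frac{2\pi}\nu\Big)^2 .$$

By Lemma 2.1 and the Cauchy–Schwarz inequality, the smallest height of a flat simplex separating the points $y_i$ is at most

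$$\sum_i\|y_i-\bar y\|\le\frac{2\sqrt2\,\pi k}\nu\le\frac{8\pi}\nu\inf(P).$$

It suffices to take $\nu\ge8\pi/\varepsilon$. ∎

## 6. Concluding remarks

Theorem 4.1 also covers a constraint $x_a\in K$, where $K$ is non-empty, closed and convex. One adds an outer edge $(a,K)$ whose weight is the sum of the other weights at $a$. Replacing $x_a$ by its nearest point in $K$ does not increase the new objective, so the two problems have the same infimum.

The graph of the network is prescribed throughout. If it may be chosen from a finite list, as in the Steiner problem, Theorem 4.1 applies to each graph separately. This yields a min–max formula, but not a single dual problem.

The maximum in $(D)$ is attained whenever $\inf(P)>0$. In $(D^*)$ we assert only a supremum, because our optimal simplex is obtained as a limit while the polygons shrink.
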